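# Bayesian Pseudo-Counts Explore Every Class of Bounded Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-counts turn a density model over states into an exploration bonus. They were designed for large state spaces, yet their guarantees have been confined to tabular problems and state aggregations. For every finite function class, we construct a Bayesian mixture of i.i.d. densities with two properties that hold on every sequence of states. Its information gain bounds the confidence widths of the class, and its total information gain is at most the eluder dimension times logarithmic factors. This extends the equivalence between information gain and eluder dimension from kernel classes to arbitrary finite ones. It also shows that the original pseudo-count bonus achieves $\sqrt T$ regret in every finite class of MDPs of bounded eluder dimension. Curiosity about the dynamics has no such guarantee: on a class of eluder dimension at most three, the information gain of a forward model leads to linear regret under every prior on the class and every rescaling of the bonus.

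## 1 Introduction

Tabular exploration rests on two facts about the visit count $N(x)$. The first is that estimation error at $x$ is of order $N(x)^{-1/2}$, so a bonus of this size makes the agent optimistic (Strehl and Littman, 2008). The second is that the sum of $1/(N+1)$ along any trajectory is at most the number of states times a logarithm, so the bonus is cheap.

Bellemare et al. (2016) proposed to obtain counts in large spaces from a density model. If observing $x$ raises its probability from $\rho$ to $\rho'$, the *pseudo-count* of $x$ is
$$\hat N=\frac{\rho\,(1-\rho')}{\rho'-\rho}.$$
For Bayesian mixtures they proved that information gain and prediction gain satisfy $\mathrm{IG}\le \mathrm{PG}\le 1/\hat N$. They also made two claims without proof: that pseudo-counts should yield guarantees beyond the tabular case, and that intrinsic motivation based on forward models cannot have such guarantees in general.

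The theory of exploration has since taken another route. It measures uncertainty by the largest disagreement between hypotheses that fit the data, and bounds the total by the *eluder dimension* (Russo and Van Roy, 2013). This is hard to reconcile with Bayesian surprise. Disagreement is a maximum over exponentially many hypotheses, any one of which may make a state novel. Information gain is a posterior average, in which that hypothesis may have negligible weight. The two are known to agree for kernel classes, where both reduce to a log-determinant (Huang et al., 2021).

We show that a suitable prior makes them agree for every finite class. The class defines a generalized count $N^{\mathcal G}$ and a dimension $d$, which equals its eluder dimension up to a logarithmic factor. We build a Bayesian density model for which, on every sequence,
$$\frac1{N^{\mathcal G}+1}\le \mathrm{IG}\le \mathrm{PG}\le\frac1{\hat N}\qquad\text{and}\qquad \sum_n\min\{1,1/\hat N_n(x_{n+1})\}\le d\cdot(\text{logarithmic factors}).$$
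Both tabular facts therefore hold for its pseudo-count. The prior favours hypotheses that declare many regions of the state space to be rare. A hypothesis that overlooks a little-visited region is outweighed by the same hypothesis with that region added. The posterior average is thus forced to register every novel state.

We then prove a precise form of each of the two claims. The bonus $\beta\hat N^{-1/2}$ attains $\sqrt T$ regret with general function approximation. The information gain of a forward model can fail under every prior on the model class. These results are statistical: our density model is tailored to the class, and we do not give an efficient way to evaluate it.

## 2 Notation

Let $\mathcal X$ be a countable set of states (later, of state-action pairs). For a sequence $x_{1:n}$, let $N_n(x)$ be the number of occurrences of $x$. Sequences have length at most $K\ge2$, and we set $J:=1+\lceil\log_2K\rceil$. Other logarithms are natural.

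Our densities are distributions on $\mathcal X\cup\{\bot\}$, where $\bot$ is a symbol that never occurs. It plays the part of the impossible images to which a pixel model gives mass. A *mixture model* $\xi$ is specified by a prior $\Pi$ over such distributions $\rho$, with states drawn i.i.d. from $\rho$. Write $\Pi_n$ for the posterior given $x_{1:n}$, and $\Pi_n^x$ for the posterior given $x_{1:n}x$. Then
$$\xi_n(x):=\mathbb E_{\Pi_n}\rho(x),\qquad \xi_n'(x):=\mathbb E_{\Pi_n^x}\rho(x).$$
Following Bellemare et al. (2016), the information gain, prediction gain and pseudo-count are
$$\mathrm{IG}_n(x):=\mathrm{KL}(\Pi_n^x\,\|\,\Pi_n),\qquad \mathrm{PG}_n(x):=\log\frac{\xi'_n(x)}{\xi_n(x)},\qquad \hat N_n(x):=\frac{1-\xi_n'(x)}{e^{\mathrm{PG}_n(x)}-1}.\tag{1}$$

The restriction to mixtures gives the problem its content. An unrestricted predictor can be assigned any positive pseudo-counts by choosing $\xi'_n(x)$ accordingly. A mixture commits to one prior, updates by Bayes' rule, and ignores the order of the data. We make no assumption on how the data are actually generated.

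## 3 From Counts to Densities

### 3.1 Generalized Counts and Their Dimension

**Definition 1 (Generalized count).** A *neighbourhood system* is a finite set $\mathcal G$ of functions $g:\mathcal X\to[0,1]$ that contains the constant $1$. Its count is
$$N^{\mathcal G}_n(x):=\min\Big\{\sum_{i\le n}g(x_i)\;:\;g\in\mathcal G,\ g(x)=1\Big\}.$$
Its *dimension* $d$ is the length of the longest sequence with $N^{\mathcal G}_{i-1}(x_i)<1$ for all $i$.

A state is thus only as familiar as its least visited neighbourhood. Note that $N_n\le N_n^{\mathcal G}\le n$. On a finite space, the indicators of single states give the empirical count and $d=|\mathcal X|$.

Every function class has a neighbourhood system. Let $\mathcal L$ be a finite set of *discrepancies* $\ell:\mathcal X\to[0,1]$, such as the squared differences $(f-f')^2$ within a class of value functions. Put
$$\mathcal G(\mathcal L):=\{1\}\cup\big\{\min(1,2^j\ell):\ \ell\in\mathcal L,\ 0\le j<J\big\}.$$
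Let $d_E$ be the largest $k$ for which there are states $x_1,\dots,x_k$, discrepancies $\ell_1,\dots,\ell_k$ and an integer $0\le j<J$ with
$$\ell_t(x_t)\ge2^{-j}>\sum_{i<t}\ell_t(x_i)\qquad\text{for all }t\le k.$$
This is the eluder dimension with its threshold restricted to powers of two. For squared differences it is at most the eluder dimension of Russo and Van Roy (2013) at scale $(2K)^{-1/2}$.

**Proposition 1.** *The system $\mathcal G=\mathcal G(\mathcal L)$ satisfies $d_E\le d\le1+Jd_E$. If $n<K$, $L\ge1$, and $\ell\in\mathcal L$ satisfies $\sum_{i\le n}\ell(x_i)\le L$, then*
$$\ell(x)\le\frac{3L}{N_n^{\mathcal G}(x)+1}\qquad\text{for all }x.$$

### 3.2 The Density Model

Our hypotheses are lists of neighbourhoods, each of which reaches a state that its predecessors do not cover.

**Definition 2 (Word).** A *word* is a possibly empty list $w=(g_1,\dots,g_k)$ from $\mathcal G$ such that, for each $j$, some state $y$ has $g_j(y)=1$ and $\sum_{i<j}g_i(y)<1/2$. Its length is $|w|=k$ and its *cover* is $c_w:=\min(1,g_1+\dots+g_k)$.

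Words have length less than $2d$ (Lemma 1 in the appendix). Suppose we reward a word for its length and charge it for the data it covers. The best trade-off is an analogue of the log-determinant that requires no linear structure.

**Proposition 2.** *For a vector $N$ of visit counts, let*
$$\Psi(N):=\sum_{j=0}^{J}\min_w\Big\{2^{-j}\sum_yc_w(y)N(y)-|w|\Big\}.$$
*Then $\Psi$ is concave and nondecreasing, with values in $[-2d(J+1),0]$. For $n<K$, adding a visit to $x$ increases $\Psi(N_n)$ by at least $1/(4N^{\mathcal G}_n(x)+4)$.*

The density model replaces this minimum by a posterior. It also adds uncertainty about how rare each covered state is, so that observing one is informative.

Fix an integer $\lambda\ge1$. A *factor of scale $m$* is a random function $f:\mathcal X\to(0,1]$, drawn as follows.

1. Draw a word $w$ with probability proportional to $e^{\lambda|w|}$.
2. Independently for each $x$, draw $G(x)$ from the Gamma distribution with shape $c_w(x)$ and rate $m$. Shape zero means $G(x)=0$.
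3. Set $f(x):=e^{-G(x)}$.

For each $0\le j<J$, draw $32\cdot2^j$ factors of scale $m_j:=\lambda2^j$, all independently. Fix any reference weights $\nu:\mathcal X\to(0,1/2]$ with $\sum_x\nu(x)\le1$, and put
$$\rho(x):=\nu(x)\prod_f f(x),\qquad\rho(\bot):=1-\sum_{x\in\mathcal X}\rho(x).\tag{2}$$
The law of $\rho$ is our prior $\Pi$.

### 3.3 An Example: Parities

Take $\mathcal X=\mathbb F_2^k$, and let $\mathcal G$ consist of the constant $1$ and the linear forms, viewed as $\{0,1\}$-valued functions. After the first observation, a state has count zero exactly when it lies outside the span of the data. Hence $d=k+1$. Parities nevertheless require exponential dimension as a generalized linear model over the reals (Li et al., 2022).

Suppose the data are spread evenly over a hyperplane and $x$ lies off it. Among the $2^{k-1}$ forms that equal $1$ at $x$, just one is unvisited. Averaging inverse counts over these forms therefore hides the novelty of $x$. Summing them instead inflates the novelty of familiar states by a factor of $2^{k-1}$.

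Our model avoids both effects. A list of forms is a word when the forms are linearly independent, and its cover is the complement of their common kernel. Each factor thus proposes that the data lie in a subspace. If the proposed subspace contains $x$, intersecting it with the hyperplane gains prior weight and loses no likelihood. At least half of the posterior therefore regards $x$ as rare.

## 4 The Connection to Information Gain

We can now state the main result.

**Theorem 1.** *Let $\mathcal G$ be a neighbourhood system of dimension $d$, and let $\xi$ be the mixture model (2). The following hold for every sequence $x_{1:K}\in\mathcal X^K$.*

*(a) For all $n<K$ and $x\in\mathcal X$,*
$$\frac1{\max\{N^{\mathcal G}_n(x)+1,\ \lambda(N_n(x)+1),\ \lambda^2\}}\le\mathrm{IG}_n(x)\le\mathrm{PG}_n(x)\le\frac1{\hat N_n(x)},$$
*and $\min\{1,1/\hat N_n(x)\}\le4\,\mathrm{PG}_n(x)$.*

*(b) For all times $0=n_0<n_1<\dots<n_k\le K$,*
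$$\sum_{t<k}\ \max_{n_t<i\le n_{t+1}}\mathrm{PG}_{n_t}(x_i)\le2^{10}\,dJ\Big(1+\frac{\log|\mathcal G|}{\lambda}\Big).$$

With $\lambda=1$, part (a) gives $\hat N_n\le N_n^{\mathcal G}+1$: the model never overstates its familiarity with a state. Part (b), with $n_t=t$, bounds the total prediction gain by $O(d\log K\log(e|\mathcal G|))$. Its general form allows the bonus to be held fixed during an episode.

The factor $\log|\mathcal G|$ can be removed when inputs never repeat exactly. This can always be arranged by *tagging*. We replace $\mathcal X$ by $\mathcal X\times\{1,\dots,K\}$, let $\mathcal G$ and $\nu$ be independent of the tag, and give each observation an unused tag. Gains and pseudo-counts are also evaluated at an unused tag. The prior is symmetric in the tags, so they carry no information about order.

**Corollary 1.** *Let $\lambda=1+\lfloor\log|\mathcal G|\rfloor$ and $K\ge d\lambda^2$. Call a mixture model on tagged states sound if $\mathrm{IG}_n(x)\ge1/\max\{N^{\mathcal G}_n(x)+1,\lambda^2\}$ for every $x$ after every tagged sequence of length $n<K$. Then*
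$$\frac d2\ \le\ \inf_{\xi\text{ sound}}\ \sup_{x_{1:K}}\ \sum_{n<K}\mathrm{IG}_n(x_{n+1})\ \le\ 2^{11}dJ.$$

Together with Proposition 1, this identifies the eluder dimension, up to factors of $\log K$, with the least total information gain of a sound Bayesian model.

## 5 Regret Analysis

Consider an MDP with a countable state set $\mathcal S$ and a finite action set $\mathcal A$, and let $\mathcal X=\mathcal S\times\mathcal A$. A kernel $P$ maps each $x$ to a distribution over a countable set of outcomes $(r,s')\in[0,1]\times\mathcal S$. The true kernel $P^*$ belongs to a known finite class $\mathcal P$. Our discrepancies are the squared Hellinger distances
$$\ell_{P,P'}(x):=1-\sum_y\sqrt{P(y\mid x)P'(y\mid x)},\qquad P,P'\in\mathcal P.$$
They define $\mathcal G$, $d$ and $d_E$ as in Section 3.1.

The agent plays $T$ episodes of $H$ steps, so $K=TH$. Initial states are arbitrary and may depend on the past. Let $\Delta_t$ be the optimal value at the initial state of episode $t$ minus the value there of the agent's policy. The regret is $\sum_t\Delta_t$.

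### 5.1 Exploration with Pseudo-Counts

We use the episodic form of MBIE-EB (Strehl and Littman, 2008). Before each episode, the agent computes a maximum-likelihood kernel $\hat P\in\mathcal P$ from the $n$ transitions seen so far. Starting from $V_{H+1}=0$, it solves
$$Q_h(x)=\min\Big\{H-h+1,\ \mathbb E_{\hat P(\cdot\mid x)}[r+V_{h+1}(s')]+b_n(x)\Big\},\qquad V_h(s)=\max_aQ_h(s,a),$$
and acts greedily. The density model is trained on the visited pairs $x_{1:n}$ alone.

**Theorem 2.** *Fix $\delta\in(0,1/2)$, and let $L=\lceil\log(2K|\mathcal P|^2/\delta)\rceil$ and $\beta=H\sqrt{6L}$. For an absolute constant $C$, each of the following holds with probability at least $1-2\delta$.*

*(a) With $\lambda=1$ and $b_n=\beta\hat N_n^{-1/2}$,*
$$\sum_t\Delta_t^2\le CH^4dJL^2,\qquad\text{and hence}\qquad\sum_t\Delta_t\le H^2L\sqrt{CdJT}.$$

*(b) With tagged states, $\lambda=L$ and $b_n=\beta\hat N_n^{-1/2}+H\,\mathbb I\{\hat N_n\le L^2\}$,*
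$$\sum_t\Delta_t\le CH^2\big(\sqrt{DLT}+DL^2\big),\qquad D:=dJ+\log(1/\delta).$$

Part (a) uses the original pseudo-count and the inverse-square-root bonus. It also gives a PAC guarantee: at most $CH^4dJL^2/\epsilon^2$ episodes are more than $\epsilon$-suboptimal, simultaneously for all $\epsilon$. The leading term in part (b) is $\sqrt{d_ET\log|\mathcal P|}$, up to factors of $H$ and logarithms of $K$ and $1/\delta$. This is the rate known for agents that optimize over explicit confidence sets. We have not optimized the dependence on $H$.

### 5.2 Exploration with Forward Models

The usual Bayesian alternative places a prior on $\mathcal P$ and updates it on transitions. It rewards the *expected information gain* of $x$, meaning the posterior mutual information between the kernel and the outcome of $x$.

Call an agent *curious* if, at the last step of an episode, it never takes an action when another has both strictly higher posterior mean reward and strictly higher expected information gain. This includes every agent that maximizes reward plus a nondecreasing function of expected information gain. The function may vary with time and may be tuned to $T$ and $\mathcal P$.

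**Theorem 3.** *For every $T\ge2$ there is a class $\mathcal P$ with $H=2$, two actions, $d_E\le3$ and $|\mathcal P|=O(T^4)$ that has the following property. For every prior of full support on $\mathcal P$, there are a kernel $P^*\in\mathcal P$ and a fixed initial state on which every curious agent has regret $T/4$.*

On the same class, Theorem 2(a) with $\delta=1/(4T)$ gives regret $O(\sqrt T\log^2T)$. Theorem 3 concerns priors on the class itself, and it does not exclude artificial priors on a larger class. Since Theorem 1 shows that information gain can be a sound bonus, the failure lies in what the prior is placed on.

## 6 Related Work

Pseudo-counts were extended to neural density models by Ostrovski et al. (2017) and to feature spaces by Martin et al. (2017). The closest analysis is that of Taïga et al. (2018). They obtain PAC guarantees when the density model tracks the empirical frequencies of a state abstraction, and they show that pseudo-counts can otherwise explore too little or too much. Viteri et al. (2026) give counterexamples for several intrinsic rewards under a different criterion, based on the comparison of experiments.

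The eluder dimension was brought to MDPs by Osband and Van Roy (2014) and to width-based bonuses by Wang et al. (2020). Our generalized count is a truncated inverse of the latter's sensitivity. The likelihood and optimism arguments in Theorem 2 are standard. Our contribution there is that a pseudo-count meets their requirements. Huang et al. (2021) relate the eluder dimension of a kernel class to the information gain of a Gaussian process. Corollary 1 treats arbitrary finite classes, using the realized information gain of a density model.

Our construction draws on several older ideas. Hanneke (2024) relates the eluder dimension of binary classes to chains of version spaces, which our words resemble. A preference for restrictive hypotheses is the size principle of Tenenbaum and Griffiths (2001). The telescoping in Theorem 1(b) is the usual analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006).

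Kolter and Ng (2009) showed that a bonus $\beta/N$ with fixed $\beta$ explores too little. In tabular problems this can be repaired by recalibrating the bonus (Lee and Oh, 2025; Kandemir and Çelikok, 2026), whereas Theorem 3 survives every monotone recalibration. That posterior averaging can lack optimism was shown for Thompson sampling by Zhang (2022).

## 7 Future Directions

We have shown that one fixed Bayesian density model can supply the counts that a function class needs for exploration. Three questions remain open.

**Computation.** Evaluating our pseudo-count involves a sum over as many as $|\mathcal G|^{2d}$ words. Our results do not cover context-tree or neural density models. Lemma 2 suggests a property to seek in practical priors: declaring one more novel region rare should never lower the prior weight.

**Repeated states.** Without tags, Theorem 2 loses a factor of $\sqrt L$. We do not know whether every mixture model must lose it.

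**Model-free planning.** The bonus is computed without observed transitions, but our planner fits a kernel. Proposition 1 and Theorem 1 apply equally to value functions. A $\sqrt T$ bound for fitted value iteration would also need to control the dependence between the bonus and the regression data.

## A From Counts to Densities

**Lemma 1.** *Every word has length less than $2d$.*

*Proof.* Since $d\ge1$, we may consider a word $(g_1,\dots,g_k)$ with $k\ge1$. Let $y_1,\dots,y_k$ be the states provided by Definition 2. Then $\sum_j\sum_{i<j}g_i(y_j)<k/2$.

Call $i$ *good* if $\sum_{j>i}g_i(y_j)<1$. More than $k/2$ indices are good. List the states $y_i$ with $i$ good in decreasing order of $i$. Since $g_i(y_i)=1$, each has count less than $1$ when it arrives. Hence $d>k/2$. ∎

*Proof (Proposition 1).* In a sequence witnessing $d_E$, the neighbourhood $\min(1,2^j\ell_t)$ shows that $x_t$ has count less than $1$. So $d_E\le d$.

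Conversely, take a sequence witnessing $d$, and choose for each element a neighbourhood attaining its count. The constant neighbourhood can serve only the first element. If $x_t$ is served by $\min(1,2^j\ell)$, then $\ell(x_t)\ge2^{-j}$. None of the earlier values of this neighbourhood is truncated, because their sum is less than $1$. Thus $\sum_{i<t}\ell(x_i)<2^{-j}$. Each $j$ therefore serves at most $d_E$ elements, and $d\le1+Jd_E$.

For the last claim, the case $\ell(x)<1/K$ follows from $N_n^{\mathcal G}(x)+1\le K$. Otherwise let $j\ge0$ be the least integer with $2^j\ell(x)\ge1$. Then $j<J$ and $2^j\le2/\ell(x)$, so
$$N^{\mathcal G}_n(x)+1\le2^jL+1\le3L/\ell(x).\qquad∎$$

*Proof (Proposition 2).* Each summand is a minimum of nondecreasing affine functions. It lies in $[-2d,0]$, by Lemma 1 and by considering the empty word.

Let $g$ attain $N^{\mathcal G}_n(x)$, and let $m=2^j$ be the least power of two exceeding $N_n^{\mathcal G}(x)+1$. Then $j\le J$. Let $w$ minimize the $j$-th summand after the visit to $x$ is added. If $c_w(x)<1/2$, appending $g$ gives a word $wg$ with $c_{wg}\le c_w+g$. This changes the objective by at most $(N^{\mathcal G}_n(x)+1)/m-1<0$, a contradiction. Hence $c_w(x)\ge1/2$.

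Evaluating the same $w$ before the visit shows that the summand increased by at least $1/(2m)$. Finally, $m\le2(N^{\mathcal G}_n(x)+1)$. ∎

## B The Connection to Information Gain

For data in $\mathcal X$, the likelihood under (2) is a product over factors. The factors therefore remain independent under $\Pi_n$ and $\Pi_n^x$. It follows that $\mathrm{IG}_n(x)$ and $\mathrm{PG}_n(x)$ are sums over factors of
$$\mathrm{ig}_n(x):=\mathbb E_n\Big[\frac{f(x)}{\mathbb E_nf(x)}\log\frac{f(x)}{\mathbb E_nf(x)}\Big],\qquad\mathrm{pg}_n(x):=\log\frac{\mathbb E_n[f(x)^2]}{(\mathbb E_nf(x))^2},$$
where $\mathbb E_n$ is the posterior expectation. The quantity $\mathrm{ig}_n(x)$ is also the divergence between the two posteriors of the latent pair $(w,G)$, since their density ratio is $f(x)/\mathbb E_nf(x)$.

Fix a factor of scale $m\ge1$. The Laplace transform of the Gamma distribution shows that the posterior probability of $w$ is $\omega_n(w)/W_n$, where
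$$\omega_n(w):=e^{\lambda|w|}\prod_y\Big(1+\frac{N_n(y)}m\Big)^{-c_w(y)},\qquad W_n:=\sum_w\omega_n(w).$$
Given $w$, the posterior of $G(x)$ is Gamma with shape $c_w(x)$ and rate $m+N_n(x)$. Write $W_n^x$ for the normalizer after $x_{1:n}x$, so that $\mathbb E_nf(x)=W_n^x/W_n$.

The normalizer is nonincreasing in each visit count. The empty word and Lemma 1 give
$$1\le W_n\le W_0\le\sum_{k<2d}(e^\lambda|\mathcal G|)^k\le(e^\lambda|\mathcal G|)^{2d}.\tag{3}$$

The next lemma is the step that turns a minimum over neighbourhoods into a posterior average.

**Lemma 2.** *If $N_n^{\mathcal G}(x)\le\lambda m$, then $\mathbb E_nc_w(x)\ge1/2$.*

*Proof.* Let $g$ attain $N^{\mathcal G}_n(x)$. If $c_w(x)<1/2$, then $wg$ is a word, $c_{wg}(x)=1$ and $c_{wg}\le c_w+g$. Since $\log(1+z)\le z$,
$$\frac{\omega_n(wg)}{\omega_n(w)}\ge\exp\Big(\lambda-\frac1m\sum_yg(y)N_n(y)\Big)\ge1.$$
The map $w\mapsto wg$ is injective. Hence the posterior probability $p_1$ that $c_w(x)=1$ is at least the posterior probability $p_0$ that $c_w(x)<1/2$. Thus
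$$\mathbb E_nc_w(x)\ge p_1+\tfrac12(1-p_0-p_1)\ge\tfrac12.\qquad∎$$

**Lemma 3.** *For a factor of scale $m$:*

*(i) if $N^{\mathcal G}_n(x)+1\le\lambda m$ and $N_n(x)+1\le m$, then $\mathrm{ig}_n(x)\ge1/(16m^2)$;*

*(ii) in all cases, $\mathrm{pg}_n(x)\le(16/m)\log(W_n/W_n^x)$.*

*Proof.* Let $r=m+N_n(x)\ge1$ and $c=c_w(x)$.

(i) Given $w$, observing $x$ changes the rate of $G(x)$ from $r$ to $r+1$. The divergence of the new law from the old is
$$c\Big(\log\frac{r+1}r-\frac1{r+1}\Big)\ge\frac c{2(r+1)^2}\ge\frac c{8m^2}.$$
Here we used $-\log(1-z)\ge z+z^2/2$ and $r+1\le2m$. By the chain rule for divergences, $\mathrm{ig}_n(x)$ is at least the mean of this quantity under the posterior given $x_{1:n}x$. After that sequence, $x$ has count $N^{\mathcal G}_n(x)+1\le\lambda m$. Lemma 2 shows that the mean of $c$ is then at least $1/2$.

(ii) Let $\bar c=\mathbb E_nc$. Since $0\le1-f(x)\le G(x)$,
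$$\mathrm{Var}_nf(x)\le\mathbb E_n[G(x)^2]=\frac{\mathbb E_n[c(c+1)]}{r^2}\le\frac{2\bar c}{r^2}.$$
Also $\mathbb E_nf(x)=\mathbb E_n(r/(r+1))^c$. Since $0\le c\le1$, convexity gives
$$\frac r{r+1}\le\mathbb E_nf(x)\le1-\frac{\bar c}{r+1}.$$
The upper bound implies $\bar c\le(r+1)\log(W_n/W_n^x)$. Combining these inequalities,
$$\mathrm{pg}_n(x)\le\frac{\mathrm{Var}_nf(x)}{(\mathbb E_nf(x))^2}\le\frac{2(r+1)^3}{r^4}\log\frac{W_n}{W_n^x}\le\frac{16}m\log\frac{W_n}{W_n^x}.\qquad∎$$

*Proof (Theorem 1).* (a) Let $B$ be the maximum in the statement, so that $\lambda^2\le B\le\lambda^2K$. There is a least scale $m$ with $\lambda m\ge B$, and it satisfies $\lambda m\le2B$. Lemma 3(i) applies to each of the $32m/\lambda$ factors of this scale. The other factors contribute nonnegative terms, so
$$\mathrm{IG}_n(x)\ge\frac{32m}\lambda\cdot\frac1{16m^2}=\frac2{\lambda m}\ge\frac1B.$$

The next two inequalities are due to Bellemare et al. (2016). Jensen's inequality gives $\mathrm{IG}_n(x)=\mathbb E_{\Pi_n^x}\log(\rho(x)/\xi_n(x))\le\mathrm{PG}_n(x)$, and (1) gives $1/\hat N_n\ge e^{\mathrm{PG}_n}-1\ge\mathrm{PG}_n$.

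Finally, $\xi_n'(x)\le\nu(x)\le1/2$. If $\mathrm{PG}_n(x)\le1$, then $1/\hat N_n(x)\le2(e^{\mathrm{PG}_n(x)}-1)\le4\,\mathrm{PG}_n(x)$. If $\mathrm{PG}_n(x)>1$, the last claim is trivial.

(b) For $n_t<i\le n_{t+1}$, monotonicity gives $W_{n_t}^{x_i}\ge W_{n_{t+1}}$. Write $W^{(j)}$ for the normalizer at scale $m_j$. Summing Lemma 3(ii) over all factors,
$$\max_{n_t<i\le n_{t+1}}\mathrm{PG}_{n_t}(x_i)\le\frac{512}\lambda\sum_{j<J}\log\frac{W^{(j)}_{n_t}}{W^{(j)}_{n_{t+1}}}.$$
The sum over $t$ telescopes. By (3), it is at most $(512/\lambda)\cdot J\cdot2d(\lambda+\log|\mathcal G|)$. ∎

*Proof (Corollary 1).* Tagging leaves $d$ unchanged, and $N_n=0$ at an unused tag. The upper bound follows from Theorem 1.

For the lower bound, take a sequence witnessing $d$ and repeat each state $R=\lambda^2$ times in succession, with distinct tags. Earlier blocks contribute less than $R$ to the neighbourhood that witnessed a state, and its own block contributes at most $R-1$. So $N^{\mathcal G}+1<2R$ at each of the $dR$ steps, and a sound model gains at least $1/(2R)$ per step. Extending the sequence to length $K$ only adds nonnegative terms. ∎

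## C Regret Analysis

### C.1 Exploration with Pseudo-Counts

*Proof (Theorem 2).* Note that $|\mathcal G|\le1+J|\mathcal P|^2\le2K|\mathcal P|^2$, so $\log|\mathcal G|\le L$.

**Estimation.** Let $y_i$ be the outcome of $x_i$. For each $P\in\mathcal P$, the process
$$\prod_{i\le n}\sqrt{\frac{P(y_i\mid x_i)}{P^*(y_i\mid x_i)}}\;e^{\ell_{P,P^*}(x_i)}$$
is a nonnegative supermartingale, because $(1-\ell)e^\ell\le1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ all these processes stay below $|\mathcal P|/\delta$. We work on this event.

The likelihood of $\hat P$ is at least that of $P^*$, so $\sum_{i\le n}\ell_{\hat P,P^*}(x_i)\le L$ before every episode. Total variation is at most $\sqrt{2\ell}$. By Proposition 1, every function $v$ of the outcome with values in $[0,H]$ satisfies
$$\big|\mathbb E_{\hat P(\cdot\mid x)}v-\mathbb E_{P^*(\cdot\mid x)}v\big|\le\min\Big\{H,\frac\beta{\sqrt{N_n^{\mathcal G}(x)+1}}\Big\}\le b_n(x).\tag{4}$$
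The last inequality is Theorem 1(a). In case (a) it gives $\hat N_n\le N^{\mathcal G}_n+1$. In case (b) it gives $\hat N_n\le\max\{N_n^{\mathcal G}+1,L^2\}$.

**Optimism.** Fix episode $t$, and let $\pi$ be the greedy policy. Backward induction with (4) gives $V_h\ge V_h^*\ge V_h^\pi$. For $x=(s,\pi_h(s))$, inequality (4) and $V_h\le H$ then give
$$V_h(s)-V_h^\pi(s)\le\min\{H,2b_n(x)\}+\mathbb E_{P^*(\cdot\mid x)}\big[V_{h+1}(s')-V^\pi_{h+1}(s')\big].$$

Put $u(x)=\min\{1,1/\hat N_n(x)\}$. The first term on the right is at most $2\beta\sqrt{u(x)}$ in case (a), and at most $2\beta\sqrt{u(x)}+HL^2u(x)$ in case (b).

Let $U_t$ be the largest value of $u$ among the pairs visited in episode $t$. Let $\bar U_t$ be its conditional mean given the past and the initial state. Unrolling the recursion and applying Jensen's inequality,
$$\Delta_t\le2\beta H\sqrt{\bar U_t}\quad\text{in case (a)},\qquad\Delta_t\le2\beta H\sqrt{\bar U_t}+H^2L^2\bar U_t\quad\text{in case (b)}.\tag{5}$$

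**Summation.** Apply Theorem 1 with $n_t=tH$. In case (b), all unused tags give the same pseudo-count, so the theorem applies to the values the agent used. On every trajectory,
$$\sum_tU_t\le\Gamma:=2^{12}dJ(1+L/\lambda).$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_t(\bar U_t/2-U_t)$ is a supermartingale. With probability at least $1-\delta$, therefore,
$$\sum_t\bar U_t\le2\Gamma+2\log(1/\delta).$$
The right side is $O(dJL)$ in case (a) and $O(D)$ in case (b). In case (a), square (5), sum over $t$, and use $\beta^2=6H^2L$. Both regret bounds follow by the Cauchy–Schwarz inequality. ∎

### C.2 Exploration with Forward Models

*Proof (Theorem 3).* By Bertrand's postulate there is a prime $q$ with $73T^2<q\le146T^2$. Let $I=\mathbb F_q^2$, and for $j\in I$ let
$$S_j:=\{j+(z,z^2):z\in\mathbb F_q\}.$$
Then $j\in S_j$ and $|S_j|=q$. Two distinct points lie together in at most one $S_j$. Indeed, since $q$ is odd, a nonzero difference $(z-z',z^2-z'^2)$ determines $z$ and $z'$.

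**The class.** There are states $s_j$ and $u_j$ for $j\in I$. There are also absorbing states with zero reward: $e_i$ for $i\in I$, one further state $e_\varnothing$, and all $y\in\{-1,1\}^I$. The two actions are *lever* and *screen*. For $i\in I$, the kernel $P_i$ acts as follows.

- At $s_j$, either action pays $0$. It leads to $u_j$ if $i\in S_j$, and to $e_i$ otherwise.
- At $u_j$ with $i\in S_j$, the lever leads to $e_\varnothing$. It pays a Bernoulli reward with mean $3/4$ if $i=j$, and $1/4$ otherwise.
- At $u_j$ with $i\notin S_j$, the lever pays $0$ and leads to $e_i$.
- At $u_j$, the screen pays $1/2$ and leads to $y$ with probability $2^{-|I|}(1+y_i/T)$.

The class has $q^2=O(T^4)$ members.

**Its dimension.** Consider two distinct kernels $P_i$ and $P_{i'}$. Their discrepancy is zero at absorbing states. At every screen it equals a constant that does not depend on $i$, $i'$ or $j$. At $s_j$ and at the lever of $u_j$ it equals $1$, unless $i,i'\in S_j$.

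Take a sequence witnessing $d_E$. It contains no absorbing state. A screen can occur only last, since after it every pair of distinct kernels has reached the threshold. The pair $i,i'$ witnessing the last element has discrepancy less than $1$ at all earlier elements. These elements therefore all have the unique index $j$ with $i,i'\in S_j$.

Two elements with identical discrepancies cannot both occur in the sequence. So at most two elements precede the last, one at $s_j$ and one at the lever of $u_j$. Hence $d_E\le3$.

**The regret.** Let $j$ have the least prior weight. Take $P^*=P_j$, and start every episode at $s_j$. The optimal value is $3/4$. We show by induction that a curious agent always chooses the screen.

Suppose it has done so until now. At $u_j$, its posterior $p$ is supported on $S_j$, and every $i\in S_j$ satisfies
$$\frac{p(i)}{p(j)}\ge\Big(\frac{1-1/T}{1+1/T}\Big)^T\ge\frac19.$$
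Hence $p(j)\le9/q<1/2$, and the lever has posterior mean reward $1/4+p(j)/2<1/2$.

Mutual information is at most the mean divergence from any fixed distribution. The lever's expected information gain is thus at most
$$p(j)\,\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/4)\big)=\tfrac12p(j)\log3<p(j).$$

At the screen, the coordinate $y_i$ has mean $1/T$ under $P_i$ and mean $p(i)/T$ under the posterior mixture. At least $q-1$ indices $i\in S_j$ have $p(i)\le1/2$. By Pinsker's inequality, the screen's expected information gain is at least
$$\sum_{i\in S_j}p(i)\frac{(1-p(i))^2}{2T^2}\ge\frac{(q-1)\,p(j)}{72T^2}\ge p(j).$$

The screen is strictly better in both posterior mean reward and expected information gain, so the agent chooses it again. It loses $1/4$ in every episode. ∎
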